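\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\adj}{adj}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Generic Nash equilibrium problems of polynomials]
{An Elementary Proof of Finite Termination for Generic
Nash Equilibrium Problems of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the method of Nie and Tang for computing Nash equilibria
of polynomial games. Their main theorem says that, for generic polynomials,
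the method finds an equilibrium or detects nonexistence in finitely many loops.
The difficulty is to show that there are finitely many complex KKT points
and that the constraints are nonsingular. We deduce both facts from
a single count of monomials. The proof uses no dimension theory of varieties,
and neither Bertini's nor Sard's theorem. It also shows that only the
constant and linear coefficients need to be generic.
\end{abstract}

\maketitle

\section{Introduction}

In a Nash equilibrium problem (NEP), each of $N$ players chooses a vector
$x_i\in\re^{n_i}$. Write $x=(x_1,\ldots,x_N)=(x_i,x_{-i})$, where $x_{-i}$
lists the choices of the opponents of player $i$, and put $n=n_1+\cdots+n_N$.
Player $i$ wants to minimize $f_i(x_i,x_{-i})$ over the set
\[
X_i:=\{x_i\in\re^{n_i}:\ g_{i,j}(x_i)=0\ (j\in\mc{E}_i),\ \
g_{i,j}(x_i)\ge 0\ (j\in\mc{I}_i)\}.
\]
Here $f_i$ and $g_{i,j}$ are real polynomials, and $\mc{E}_i,\mc{I}_i$
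partition $\{1,\ldots,m_i\}$. A point $u\in X:=X_1\times\cdots\times X_N$
is a {\it Nash equilibrium} (NE) if
\begin{equation}\label{eq:NE}
f_i(v,u_{-i})\ge f_i(u)\quad\text{for all $i$ and all $v\in X_i$}.
\end{equation}
Neither convexity nor compactness is assumed.

Nie and Tang \cite{NT} search for an NE among the Karush--Kuhn--Tucker (KKT)
points. Their algorithm selects one, tests \eqref{eq:NE}, and cuts the point
off if the test fails. Their main theorem \cite[Theorem~3.3]{NT} states that,
for generic $f_i$ and $g_{i,j}$ of any given positive degrees, finitely many
loops suffice to find an NE or to show that none exists. The bound on the loops is easy
once two facts are known: generic constraints are nonsingular, and a generic
KKT system has finitely many solutions. The next example shows how we
prove such facts.

\begin{example}
Let two players have scalar strategies, no constraints, and
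\[
f_1=\tfrac12x_1^2x_2-c_1x_1,\qquad f_2=\tfrac12(1+x_1)x_2^2-c_2x_2 .
\]
The KKT equations express the coefficients through the unknowns:
\[
c_1=x_1x_2,\qquad c_2=(1+x_1)x_2 .
\]
Three polynomials in two variables always satisfy a polynomial relation.
For the triples $(c_1,c_2,x_1)$ and $(c_1,c_2,x_2)$, such relations are
\[
(c_2-c_1)x_1-c_1=0,\qquad x_2-(c_2-c_1)=0 .
\]
If $c_1\ne c_2$, they leave finitely many values for each coordinate.
Some condition on $c$ is needed, since for $c=0$ the whole line $x_2=0$
consists of KKT points.
\end{example}

We next recall the existing proofs. In \cite[Theorem~A.1]{NT}, finiteness
is proved by multi-homogenizing, eliminating the multipliers through minors,
and computing the codimensions of determinantal varieties one player at a
time, in Segre--Veronese embeddings. Nonsingularity is quoted from Nie and
Ranestad \cite[Proposition~2.1]{NR}, whose proof uses Bertini's theorem.
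Nie, Ranestad and Tang \cite[Theorem~3.1]{NRT} give a second proof, which
covers generalized NEPs. It uses multi-projective varieties, Bertini's theorem
and the theorem on the dimension of fibers. The recent work \cite{ZSV}
relies on the proof in \cite{NT}.

Another route to generic properties is Sard's theorem. It was taken by
Harsanyi \cite{Har} for finite games and by Spingarn and Rockafellar \cite{SR}
for nonlinear programs; see \cite{DIL,Hieu} for semialgebraic optimization and
variational inequalities. These works treat real solutions. Sard's theorem
shows that solutions are isolated, and compactness or semialgebraic geometry
is then needed for finiteness. From this line of work we borrow the idea of
regarding some of the data as functions of the solution.

Our other ingredient is also classical. An elementary treatment of the
algebraic dependence of $s+1$ polynomials in $s$ variables goes back to
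Perron \cite{Per}. Applying it to a square system together with one
coordinate is a known way to get B\'ezout-type bounds; see Wooley \cite{Woo}
and P{\l}oski \cite{Plo}.

\subsection*{Contributions}
We observe that these two ideas together replace all the geometry in the
earlier proofs.

\begin{itemize}
\item Finiteness of the complex KKT set and nonsingularity of the constraints
are obtained as the two cases of one lemma (Theorem~\ref{tm:generic}).
The lemma is proved by linear algebra. All players are handled at once.

\item The main theorem of \cite{NT} follows for all dimensions and degrees
(Theorem~\ref{tm:main}), and so does the computation of all NEs
(Theorem~\ref{tm:all}).

\item The conclusions remain true when all nonlinear terms are fixed
arbitrarily (Remark~\ref{rm:affine}).
\end{itemize}

Section~\ref{sc:pre} proves the lemma and sets up the KKT system.
Section~\ref{sc:generic} proves the two generic properties.
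Section~\ref{sc:alg} applies them to the algorithms, and
Section~\ref{sc:conc} discusses the scope of the argument.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[k]$ for $\{1,\ldots,k\}$. The support of a vector is the set of
indices of its nonzero entries. A property holds for {\it generic}
$c\in\re^D$ if it holds outside the zero set of some nonzero real polynomial.
Such a zero set has Lebesgue measure zero, so this implies genericity in the
sense of \cite{NT}. Finitely many generic properties hold simultaneously for
generic $c$, as one sees by multiplying the polynomials.

\subsection{Algebraic dependence}

The following standard fact is the only tool used in Section~\ref{sc:generic}.

\begin{lemma}\label{lm:count}
Let $F=(F_1,\ldots,F_D)$ be a tuple of real polynomials in
$z=(z_1,\ldots,z_s)$. For generic $c\in\re^D$, the set
$\{z\in\cpx^s:F(z)=c\}$ is empty if $s<D$, and it is finite if $s=D$.
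\end{lemma}

\begin{proof}
First, any $p_0,\ldots,p_s\in\re[z]$ satisfy an identity
$P(p_0,\ldots,p_s)=0$ with $P$ a nonzero real polynomial.
To see this, take an integer $d$ larger than the sum of their degrees
(with $\deg 0=0$). The $M^{s+1}$ products
\[
p_0^{e_0}\cdots p_s^{e_s},\qquad 0\le e_0,\ldots,e_s<M,
\]
lie in the span of the $(dM)^s$ monomials whose exponents are all below $dM$.
For $M>d^s$ they are linearly dependent, and a dependence is such an identity.

Suppose $s<D$. Take an identity $P(F_1,\ldots,F_{s+1})=0$.
Then $F(z)=c$ has no solution when $P(c_1,\ldots,c_{s+1})\ne0$.

Suppose $s=D$. For each $k\in[s]$, take an identity $P_k(F(z),z_k)=0$,
and let $\Delta_k(c)$ be the leading coefficient of $P_k(c,t)$ as a polynomial
in $t$. If $\Delta_1(c)\cdots\Delta_s(c)\neq0$ and $F(z)=c$, then each $z_k$
is one of the finitely many roots of $P_k(c,\cdot)$.
\end{proof}

\subsection{KKT points and multiplier expressions}\label{sc:kkt}

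This subsection recalls the setting of \cite{Nie,NT}.
For multiplier vectors $\lambda_i=(\lambda_{i,1},\ldots,\lambda_{i,m_i})$,
consider the equations
\begin{equation}\label{eq:KKT}
\sum_{j=1}^{m_i}\lambda_{i,j}\nabla g_{i,j}(x_i)=\nabla_{x_i}f_i(x),\qquad
\lambda_{i,j}\,g_{i,j}(x_i)=0\qquad(i\in[N],\ j\in[m_i]).
\end{equation}
Those of player $i$ read $G_i(x_i)\lambda_i=\hat f_i(x)$, where
\[
G_i:=\begin{bmatrix}\nabla g_{i,1}\ \ \cdots\ \ \nabla g_{i,m_i}\\
\operatorname{diag}(g_{i,1},\ldots,g_{i,m_i})\end{bmatrix},\qquad
\hat f_i:=\begin{bmatrix}\nabla_{x_i}f_i\\0\end{bmatrix}.
\]
The tuple $g_i=(g_{i,1},\ldots,g_{i,m_i})$ is called {\it nonsingular} if
$\ker G_i(y)=\{0\}$ for every $y\in\cpx^{n_i}$. This is vacuous if $m_i=0$.

Suppose every $g_i$ is nonsingular. Then there is a real matrix polynomial
$H_i$ with $H_iG_i=I$. Indeed, let $E$ run over the $0/1$ matrices that select
$m_i$ rows of $G_i$. The minors $\det(EG_i)$ have no common complex zero, so
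Hilbert's Nullstellensatz gives polynomials $h_E$ with
$\sum_Eh_E\det(EG_i)=1$. Taking real parts of coefficients makes the $h_E$
real, and $H_i=\sum_Eh_E\adj(EG_i)E$ works.

Fix any $H_i$ with $H_iG_i=I$, and put $\lambda_i(x):=H_i(x_i)\hat f_i(x)$.
The set of {\it KKT points} is the closed set
\[
\mc{G}:=\{x\in X:\ (x,\lambda(x))\text{ solves \eqref{eq:KKT}},\ \
\lambda_{i,j}(x)\ge0\ (i\in[N],\,j\in\mc{I}_i)\}.
\]
It contains the set $\mc{G}^*$ of NEs. For let $x$ be an NE.
The gradients of the active constraints at $x_i$ are linearly independent,
because a dependence, padded with zeros, would lie in $\ker G_i(x_i)$.
By the KKT theorem, \eqref{eq:KKT} therefore holds for some real $\lambda$ with
$\lambda_{i,j}\ge0$ for $j\in\mc{I}_i$. Multiplying by $H_i(x_i)$ gives
$\lambda_i=\lambda_i(x)$.

\section{Finiteness and nonsingularity for generic NEPs}\label{sc:generic}

Fix degrees $d_{i,j}\ge1$ and $a_{i,k}\ge0$, with $a_{i,i}\ge1$.
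Let $g_{i,j}$ range over the polynomials in $x_i$ of degree at most $d_{i,j}$.
Let $f_i$ range over the polynomials in $x$ of degree at most $a_{i,k}$
in $x_k$, for each $k\in[N]$. All their coefficients form one vector
$c\in\re^D$. We name some of its entries by writing
\[
f_i=\alpha_i^Tx_i+p_i(x),\qquad
g_{i,j}=\gamma_{i,j}+\beta_{i,j}^Tx_i+q_{i,j}(x_i),
\]
where $p_i$ and $q_{i,j}$ collect the remaining monomials.

\begin{theorem}\label{tm:generic}
For generic $c\in\re^D$, the following hold.
\begin{itemize}
\item[(i)] The system \eqref{eq:KKT} has finitely many complex solutions
$(x,\lambda)$.
\item[(ii)] Every tuple $g_i$ is nonsingular.
\end{itemize}
\end{theorem}

\begin{proof}
(i) There are finitely many possible supports, so it suffices to consider the
solutions in which each $\lambda_i$ has a given support $S_i\subseteq[m_i]$.
Put $\sigma=\sum_i|S_i|$. Such a solution satisfies
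\begin{equation}\label{eq:solved1}
\begin{aligned}
\alpha_i&=\sum_{j\in S_i}\lambda_{i,j}\nabla g_{i,j}(x_i)-\nabla_{x_i}p_i(x)
&&(i\in[N]),\\
\gamma_{i,j}&=-\beta_{i,j}^Tx_i-q_{i,j}(x_i)&&(i\in[N],\ j\in S_i).
\end{aligned}
\end{equation}
The left sides are $n+\sigma$ distinct entries of $c$, and none of them occurs
on the right. Let $w$ consist of the other entries of $c$.
Together with the trivial equations $w=w$, the system \eqref{eq:solved1} has
the form
\[
c=F(z),\qquad z=\big(w,\ x,\ (\lambda_{i,j})_{i\in[N],\,j\in S_i}\big),
\]
for a real polynomial map $F$ that does not depend on $c$.
The length of $z$ is $(D-n-\sigma)+n+\sigma=D$.
By Lemma~\ref{lm:count}, there are finitely many such $z$ for generic $c$.

(ii) Suppose $G_i(y)\mu=0$ for some complex $y$ and $\mu\ne0$.
Let $S$ be the support of $\mu$, pick $k\in S$, and scale $\mu$ so that
$\mu_k=1$. It suffices to exclude this for each of the finitely many triples
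$(i,S,k)$. The equation $G_i(y)\mu=0$ gives
\begin{equation}\label{eq:solved2}
\begin{aligned}
\beta_{i,k}&=-\nabla q_{i,k}(y)-\sum_{j\in S\setminus\{k\}}\mu_j\nabla g_{i,j}(y),\\
\gamma_{i,j}&=-\beta_{i,j}^Ty-q_{i,j}(y)\qquad(j\in S).
\end{aligned}
\end{equation}
Substitute the first line into the equation for $\gamma_{i,k}$.
The left sides are $n_i+|S|$ distinct entries of $c$, and now none of them
occurs on the right. If $w$ consists of the other entries, we again get
\[
c=F(z),\qquad z=\big(w,\ y,\ (\mu_j)_{j\in S\setminus\{k\}}\big),
\]
for a real polynomial map $F$ that does not depend on $c$.
This time the length of $z$ is $(D-n_i-|S|)+n_i+(|S|-1)=D-1$.
By Lemma~\ref{lm:count}, there is no such $z$ for generic $c$.
\end{proof}

Part (i) contains \cite[Theorem~A.1]{NT}, which concerns the solutions of
\eqref{eq:KKT} with all $g_{i,j}(x_i)=0$.

\begin{remark}\label{rm:affine}
The proof solves only for entries of $\alpha_i$, $\beta_{i,j}$ and
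$\gamma_{i,j}$. Hence any of the other coefficients may be given arbitrary
real values and dropped from $c$. They become constants in $F$, and both
counts are unchanged.
\end{remark}

\section{Finite termination of the algorithms}\label{sc:alg}

The algorithms in this section, and the short cutting argument for them,
are due to Nie and Tang \cite{NT}. We give the details so that the proof is
complete. As in \cite[Section~3]{NT}, each optimization subproblem is taken
to be solved exactly.

\subsection{Finding one NE}

Assume every $g_i$ is nonsingular. For a symmetric positive definite matrix
$\Theta$ of order $n+1$, put $\theta(x):=[x]_1^T\Theta[x]_1$, where $[x]_1$ is
the column vector $(1,x)$. For finite sets $\mc{K}_i\subseteq X_i$, define the
candidate set
\[
\mc{C}:=\{x\in\mc{G}:\ f_i(v,x_{-i})\ge f_i(x)\ \ (i\in[N],\ v\in\mc{K}_i)\}.
\]
By \eqref{eq:NE} and Section~\ref{sc:kkt}, whatever the $\mc{K}_i$ are, we have
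\begin{equation}\label{eq:sandwich}
\mc{G}^*\subseteq\mc{C}\subseteq\mc{G}.
\end{equation}

\begin{alg}\label{ag:one}
The input is a threshold $\tau$ and finite sets $\mc{K}_i\subseteq X_i$.
By default, $\tau=0$ and $\mc{K}_i=\emptyset$.
\begin{itemize}
\item[Step 1] If $\{x\in\mc{C}:\theta(x)\ge\tau\}$ is empty, report ``none''
and stop. Otherwise let $u$ minimize $\theta$ on this set.
\item[Step 2] Compute $\omega_i:=\inf_{v\in X_i}f_i(v,u_{-i})-f_i(u)$ for each
$i$. If no $\omega_i$ is negative, return $u$ and stop.
\item[Step 3] Whenever $\omega_i<0$, add to $\mc{K}_i$ a nonempty finite set
of points $v\in X_i$ with $f_i(v,u_{-i})<f_i(u)$. Return to Step~1.
\end{itemize}
\end{alg}

The default threshold imposes nothing, since $\theta>0$. With the default
input, and with minimizers from Step~2 as the points $v$, this is
\cite[Algorithm~3.1]{NT}. We allow any improving points, so that Step~3 also
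makes sense when an infimum is not attained. A {\it loop} is a return to Step~1.

\begin{prop}[{cf.\ \cite[Theorem~3.2]{NT}}]\label{pr:cut}
Assume every $g_i$ is nonsingular and
$\ell^*:=|\mc{G}\setminus\mc{G}^*|$ is finite.
Then Algorithm~\ref{ag:one} stops after at most $\ell^*$ loops.
It returns a minimizer of $\theta$ on $\{x\in\mc{G}^*:\theta(x)\ge\tau\}$
if this set is nonempty, and it reports ``none'' otherwise.
\end{prop}

\begin{proof}
The set in Step~1 is closed and $\theta$ is coercive, so $u$ exists whenever
the set is nonempty. Step~2 accepts $u$ exactly when $u\in\mc{G}^*$.
Otherwise $u\in\mc{G}\setminus\mc{G}^*$, and Step~3 removes $u$ from $\mc{C}$
permanently. This can happen at most $\ell^*$ times.
By \eqref{eq:sandwich}, every NE with $\theta\ge\tau$ is always feasible in
Step~1, which gives the claim about the output.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~3.3]{NT}}]\label{tm:main}
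Fix degrees as in Section~\ref{sc:generic}, and let the polynomials $f_i$ and
$g_{i,j}$ be generic. Then every $g_i$ is nonsingular and $\mc{G}$ is finite.
For every positive definite $\Theta$, Algorithm~\ref{ag:one} with the default
input stops after finitely many loops. It returns an NE if one exists, and it
reports ``none'' otherwise.
\end{theorem}

\begin{proof}
Theorem~\ref{tm:generic}(ii) gives nonsingularity. For $x\in\mc{G}$, the pair
$(x,\lambda(x))$ solves \eqref{eq:KKT}, so $\mc{G}$ is finite by
Theorem~\ref{tm:generic}(i). Now apply Proposition~\ref{pr:cut}.
\end{proof}

\subsection{Finding all NEs}

The next procedure is \cite[Algorithm~3.7]{NT}.

\begin{alg}\label{ag:next}
The input is an NE $x^*$, the current sets $\mc{K}_i$, and any $\delta>0$.
\begin{itemize}
\item[Step 1] Replace $\delta$ by $\delta/5$ as long as
\[
\max\{\theta(x):x\in\mc{C},\ \theta(x)\le\theta(x^*)+\delta\}>\theta(x^*).
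\]
\item[Step 2] Run Algorithm~\ref{ag:one} with $\tau=\theta(x^*)+\delta$ and
the current sets $\mc{K}_i$.
\end{itemize}
\end{alg}

\begin{theorem}[{cf.\ \cite[Corollary~3.9]{NT}}]\label{tm:all}
Assume every $g_i$ is nonsingular and $\mc{G}$ is finite, as is the case for
generic polynomials. Let $\Theta$ be a generic positive definite matrix.
Run Algorithm~\ref{ag:one} with the default input, and then apply
Algorithm~\ref{ag:next} to the latest NE until ``none'' is reported.
This process takes finitely many steps and returns each NE exactly once.
\end{theorem}

\begin{proof}
For $x\neq y$, the symmetric matrices $[x]_1[x]_1^T$ and $[y]_1[y]_1^T$ have
different first rows. So $\theta(x)-\theta(y)$ is a nonzero linear form in
$\Theta$, and $\theta$ is injective on the finite set $\mc{G}$ for generic
$\Theta$.

By Proposition~\ref{pr:cut}, the first run returns the NE with the least value
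of $\theta$, if there is an NE. Step~1 of Algorithm~\ref{ag:next} ends at the
latest when $\delta$ is below every positive difference of two values of
$\theta$ on $\mc{G}$. When it ends, no point of $\mc{C}$, and hence no NE, has
its value in $(\theta(x^*),\theta(x^*)+\delta]$.
By Proposition~\ref{pr:cut}, Step~2 then returns the NE with the next larger
value, or reports ``none'' if $x^*$ has the largest value.
\end{proof}

\section{Conclusions and Discussions}\label{sc:conc}

The main theorem of \cite{NT} comes down to two counts. A solution of the KKT
equations expresses the $D$ coefficients of the game as polynomials in $D$
quantities. A singular point of the constraints expresses them as polynomials
in $D-1$ quantities. Lemma~\ref{lm:count} turns the first count into finiteness
and the second into nonsingularity. Apart from elementary facts, only the KKT
theorem and the Nullstellensatz were quoted. They serve to set up the algorithm
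and play no part in Theorem~\ref{tm:generic}.

The theorems above count loops and do not depend on how the subproblems are
solved. The convergence of the Moment-SOS relaxations for the subproblems is a
separate topic, treated in \cite[Section~4]{NT}, and we have not reproved it.
For the problems over $\mc{C}$, the finite convergence results there require
the equality constraints to have finitely many real zeros.
Theorem~\ref{tm:generic}(i) supplies this hypothesis as well.

The argument does not give the exact number of complex KKT points of a generic
game. That number is computed in \cite{NRT} by projective methods.

\end{document}
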